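# The exact accuracy of sequential optimization for variational inequality problems on large networks, with an application to Dantzig–Wolfe master problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational inequalities; Equilibrium modeling; Sequential optimization; Approximation of the master problem; Oracle complexity

**Abstract.** Non-integrable equilibrium models are often solved by running a supply model repeatedly with different objective functions. This paper determines the best worst-case gap attainable in $T$ runs, in the limit of many buses that share a demand mapping $G$ and are coupled by an arbitrary convex supply model accessible only through such runs. For every continuous $G$ on a compact convex set and every $T$, the answer is exactly a quantity $V_T(G)$, the value of the best $T$-level money pump against $G$. Deterministic, bus-separable convex objectives come arbitrarily close to this value on every network. On sufficiently large networks it cannot be improved by randomization, by globally solved nonconvex programs, or by exponentially many parallel runs per round. The formula gives the exact worst case for strongly monotone Lipschitz mappings on a ball, and the tight order $\min\{1,(\ln k)/T\}$ for monotone master problems with many blocks of $k$ columns each.

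## 1. Introduction

The supply side of a large equilibrium model is usually a mathematical program maintained by its own team. If demand is integrable, one run of this program with a surplus objective finds the equilibrium [25,28]. Otherwise, modelers substitute an integrable approximation, run the program, revise the approximation and repeat. The Project Independence Evaluation System (PIES) algorithm [10,2] is the best known scheme of this kind.

The same device appears in Dantzig–Wolfe (DW) decomposition of variational inequality (VI) problems [8]. Chung and Fuller [4] and Luna et al. [15] approximate the mapping in the subproblem. Çelebi and Fuller [3] replace each master VI by one or two nonlinear programs. They prove convergence when the approximation error tends to zero, and they compare diagonalization with symmetrization on an electricity model in which each bus has its own demand system. Their comparison raises a more basic question. If the modeler may choose any objectives at all, how accurate can the result of $T$ runs be, and what property of demand decides this?

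We answer this question exactly for networks with many buses. We define a number $V_T(G)$ from the demand mapping of a single bus and prove that it is the limiting minimax gap (Theorem 1). The theorem holds for each continuous $G$ and each $T$. It needs no derivatives or Lipschitz constants, and it loses no constant factor.

The closest lower bounds known to us restrict the subproblem to a gradient evaluation, a matrix–vector product or a Euclidean proximal step [20,29,22,11]. Those of Park and Ryu [22] and Jia et al. [11] are exact for their oracles. All of them concern the worst case over a class of operators, and they do not exclude a better method that designs its objectives from knowledge of the demand. For integrable demand such a method exists and needs one run.

Section 2 gives background and credits the ideas that we use. Section 3 presents the model, the algorithm and the lower bound. Section 4 evaluates $V_T$ for monotone demand and for master problems.

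## 2. Background

Let $K\subset R^n$ be compact and convex, and let $G:K\to R^n$ be continuous. In a market model, $-G$ is the inverse demand at one bus. We write

$$D=\max_{x,y,z\in K}|\langle G(z),x-y\rangle|$$

and exclude the trivial case $D=0$.

A network has $s$ buses, which could equally be regions or scenarios. Its demand vector is $x=(x^1,\dots,x^s)\in K^s$, and $G$ acts on each bus separately. Inner products and subgradients on $(R^n)^s$ refer to the average pairing $\langle p,x\rangle=s^{-1}\sum_b\langle p^b,x^b\rangle$.

Supply is a finite convex function $c$ on $(R^n)^s$. It is the least cost of delivering $x$, with infeasibility priced by artificial variables, and it may couple the buses in any way. The equilibrium problem is

$$\text{find }x^*\in K^s\text{ such that }\langle G(x^*),z-x^*\rangle+c(z)-c(x^*)\ge0\quad\forall z\in K^s.\tag{1}$$

We measure accuracy by the usual dual gap (see, e.g., [19]),

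$$\Gamma(x)=\max_{z\in K^s}\{\langle G(z),x-z\rangle+c(x)-c(z)\}.\tag{2}$$

The gap is nonnegative. For monotone $G$ it vanishes exactly at the solutions of (1).

We call $G$ *integrable* if $G(z)\in\partial\varphi(z)$ on $K$ for some convex $\varphi$. Classical convergence conditions for non-integrable mappings compare the Jacobian with its diagonal or symmetric part [2,21,5]. We measure non-integrability by cycles instead, following Rockafellar [24], Afriat [1] and the money pump index of Echenique et al. [6].

Several proof devices come from earlier work. Our objective functions are discounted versions of Rockafellar's potential and of the subactions used in ergodic optimization [16]. The backward induction follows the relaxation and Burkholder methods of online learning [23,7], and martingale characterizations of first-order methods appear in [27]. Maxima of random affine functions with decreasing offsets were used for parallel lower bounds by Nemirovski [18]. The new ingredients are the discounted cycles, which make the upper and lower bounds coincide, and Lemma 2, which keeps affine pieces hidden from an arbitrary global optimization query.

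## 3. Sequential optimization and its minimax gap

### 3.1. Sequential optimization methods

A method knows $G$, $K$ and $s$, but not $c$. To *run a program*, it submits a proper lower semicontinuous function $F$ with domain in $K^s$. It receives a global solution $x$ of

$$\min_x\ F(x)+c(x),\tag{3}$$

together with $c(x)$ and $\partial c(x)$. A *round* is a batch of programs chosen from the answers of earlier rounds. After $T$ rounds the method outputs a point $\hat x\in K^s$. All other computation is free, including the exact solution of VIs built from known data.

Side constraints, integrality restrictions and auxiliary variables can be absorbed into $F$. The model includes PIES, diagonalization, symmetrization, proximal steps in any metric, pricing with linear objectives, and evaluation of supply at fixed quantities. It excludes reading or dualizing the internal constraints of the supply model, and placing several copies of that model in one program.

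The upper bound below holds whichever minimizer is returned. For the lower bound, ties are resolved by returning the lexicographically first minimizer, which exists by compactness.

### 3.2. Money pumps and the main theorem

A *$T$-level pump* consists of:

1. a period $m$ and a discount $\delta\in(0,1)$;
2. independent random indices $I_0,\dots,I_T$, where $I_0$ takes finitely many values and $I_1,\dots,I_T$ are uniform on the integers modulo $m$;
3. a function $Z=Z(I_0,\dots,I_T)$ with values in $K$.

Let $q_t=q_t(I_0,\dots,I_t)=E[Z\mid I_0,\dots,I_t]$. The *moving average* and the *gain* at level $t$ are

$$X_t=\sum_{j\ge0}\delta(1-\delta)^j\,q_t(I_0,\dots,I_{t-1},I_t-j),\qquad g_t=E\langle G(Z),X_t-Z\rangle.\tag{4}$$

Define

$$V_T(G)=\sup_{\text{pumps}}\ \min_{1\le t\le T}g_t.\tag{5}$$

Constant pumps have zero gains, so $0\le V_T\le D$. Replacing $m$ by a multiple, and reducing the indices modulo the old period, leaves all gains unchanged.

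For $T=1$, consumers are led around a cycle of bundles. The gain is their average payment, at current prices, for exchanging the moving average of recent bundles for the current bundle. In a $T$-level pump, each position on the cycle contains a further pump.

**Theorem 1.** Let $G$ be continuous on the compact convex set $K$, let $T\ge1$, and let $\varepsilon>0$.

(a) There is a deterministic method that runs at most $T$ programs, each with a convex objective separable by bus, and achieves $\Gamma(\hat x)\le V_T(G)+\varepsilon$ for every $s$ and every $c$.

(b) There are $\beta>0$ and $s_0$ with the following property. For each $s\ge s_0$ there is a probability distribution on supply functions, each a maximum of $T+1$ affine functions, such that every randomized method using $T$ rounds of at most $e^{\beta s}$ programs each has

$$\Gamma(\hat x)\ge V_T(G)-\varepsilon$$

with probability at least $1-e^{-\beta s}$.

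In particular, as $s\to\infty$, the minimax gap of $T$ programs tends to $V_T(G)$. This holds for deterministic methods, and in expectation for randomized methods.

### 3.3. An optimal algorithm

The first lemma turns the absence of profitable cycles into an objective function.

**Lemma 1.** Fix $\delta\in(0,1)$. For each $\theta$ in an index set, let $q_\theta\in K$, and let $a_\theta$ be affine with $|a_\theta(x)-a_\theta(y)|\le D$ on $K$. Suppose that every periodic sequence $(\theta_i)$, of any period $k$, satisfies

$$\sum_{i=1}^k a_{\theta_i}(Y_i)\le0,\qquad\text{where }Y_i=\sum_{j\ge0}\delta(1-\delta)^jq_{\theta_{i-j}}.\tag{6}$$

Then there is a closed convex $f$ with domain $K$ such that

$$a_\theta(x)+\langle w,q_\theta-x\rangle\le\delta D\qquad\text{for all }\theta,\ x\in K,\ w\in\partial f(x).\tag{7}$$

**Proof.** Given $x\in K$ and $\theta_1,\dots,\theta_k$, put $y_0=x$ and $y_i=(1-\delta)y_{i-1}+\delta q_{\theta_i}$. Define

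$$f(x)=\sup_{k\ge0,\ \theta_1,\dots,\theta_k}\ \delta\sum_{i=1}^ka_{\theta_i}(y_i),\tag{8}$$

and let $f=+\infty$ outside $K$. Each sum is affine in $x$, so $f$ is closed and convex. The empty sum gives $f\ge0$.

Extend a given sequence periodically. Since $Y_i$ obeys the same recursion as $y_i$, we have $y_i-Y_i=(1-\delta)^i(x-Y_0)$, with $Y_0\in K$. By (6), each expression under the supremum in (8) is at most $\delta\sum_{i\ge1}(1-\delta)^iD\le D$. Thus $f$ is finite on $K$.

Now fix $\theta$ and put $x'=(1-\delta)x+\delta q_\theta$. Restricting (8) to sequences that begin with $\theta$ gives

$$f(x)\ge\delta a_\theta(x')+f(x')\ge\delta a_\theta(x')+f(x)+\delta\langle w,q_\theta-x\rangle .$$

Since $a_\theta(x)\le a_\theta(x')+\delta D$, (7) follows. □

Fix $\delta$ with $\delta D\le\varepsilon$. The gain vectors $(g_1,\dots,g_T)$ of pumps with this discount form a convex set, because two pumps can be given a common period and mixed through $I_0$. This set is disjoint from the open orthant $\{g:\min_tg_t>V_T\}$. Separation gives weights $\alpha_t\ge0$ with $\sum_t\alpha_t=1$ and

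$$\sum_t\alpha_tg_t\le V_T\quad\text{for every pump with discount }\delta.\tag{9}$$

Let $\mathcal P_t$ be the set of pumps with discount $\delta$ that depend only on $I_{t+1},\dots,I_T$. For a bounded function $S$ on $K$, define

$$U_t(S)=\sup_{Z\in\mathcal P_t}\Big\{E\,S(Z)+\sum_{\tau>t}\alpha_\tau g_\tau(Z)\Big\}.\tag{10}$$

Then $U_T(S)=\sup_KS$, and $U_0(0)\le V_T$ by (9).

Fix $S$ and a level $t$ with $\alpha_t>0$. For a pump $\theta\in\mathcal P_t$, let $v_\theta$ be the expression in braces in (10). Put

$$q_\theta=EZ,\qquad h_\theta(x)=E\langle G(Z),x-Z\rangle,\qquad a_\theta=h_\theta+\frac{v_\theta-U_{t-1}(S)}{\alpha_t}.$$

These data satisfy (6). To see this, take $\theta_1,\dots,\theta_k$ and a common multiple $m$ of $k$ and of all their periods. Form the pump in $\mathcal P_{t-1}$ whose slice at $I_t=i$ is $\theta_{i\bmod k}$. Its gain at level $t$ is $k^{-1}\sum_ih_{\theta_i}(Y_i)$. Its later gains and its value of $E\,S(Z)$ are the averages of those of the slices. Hence

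$$\frac1k\sum_{i=1}^k\big[v_{\theta_i}+\alpha_th_{\theta_i}(Y_i)\big]\le U_{t-1}(S),$$

which is (6).

Let $f_{t,S}$ be the function supplied by Lemma 1. For $w\in\partial f_{t,S}(x)$, put $S'(z)=S(z)+\alpha_t\langle G(z)-w,x-z\rangle$. Then (7) gives

$$U_t(S')=\sup_\theta\{v_\theta+\alpha_th_\theta(x)+\alpha_t\langle w,q_\theta-x\rangle\}\le U_{t-1}(S)+\alpha_t\delta D.\tag{11}$$

If $\alpha_t=0$, then $U_t(S)\le U_{t-1}(S)$ because $\mathcal P_t\subset\mathcal P_{t-1}$.

#### 3.3.1. Statement of the algorithm

*Step 0:* Set $S^b=0$ for every bus $b$, and set $t=0$.

*Step 1:* Increment $t$. If $\alpha_t=0$, go to Step 3. Otherwise solve (3) with $F_t(x)=s^{-1}\sum_bf_{t,S^b}(x^b)$. Record the solution $x_t$ and a price vector $w_t\in\partial F_t(x_t)$ with $-w_t\in\partial c(x_t)$.

*Step 2:* For every bus, replace $S^b(z)$ by $S^b(z)+\alpha_t\langle G(z)-w_t^b,x_t^b-z\rangle$.

*Step 3:* If $t<T$, go to Step 1. Otherwise output $\hat x=\sum_t\alpha_tx_t$.

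**Proof of Theorem 1(a).** The vector $w_t$ exists by the subdifferential sum rule, since $c$ is finite. Separability gives $w_t^b\in\partial f_{t,S^b}(x_t^b)$. Applying (11) at each level shows that the final functions satisfy $\sup_KS^b\le V_T+\delta D$. Averaging over the buses yields

$$\sum_t\alpha_t\langle G(z)-w_t,x_t-z\rangle\le V_T+\varepsilon\qquad\forall z\in K^s.\tag{12}$$

By convexity and $-w_t\in\partial c(x_t)$,

$$c(\hat x)-c(z)\le\sum_t\alpha_t\big(c(x_t)-c(z)\big)\le-\sum_t\alpha_t\langle w_t,x_t-z\rangle.$$

Adding $\langle G(z),\hat x-z\rangle$ to both sides and using (12) proves the bound. □

**Remark 1.** Inequality (12) uses only $w_t\in\partial F_t(x_t)$. It remains valid when $x_t$ comes from a restricted master problem whose columns change between iterations, as in [3], or are dropped. In that case the same argument gives

$$\Gamma(\hat x)\le V_T+\varepsilon+\sum_t\alpha_te_t,\qquad e_t=\max_{z\in K^s}\{\langle w_t,x_t-z\rangle+c(x_t)-c(z)\}.$$

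Thus the pricing gaps $e_t$ enter only through their weighted average.

### 3.4. The lower bound

The next lemma controls what one program can achieve against a random cost function. The solution may adapt to that function, but it is unlikely to do appreciably better on a shifted copy of it.

**Lemma 2.** Let $o=(o_1,\dots,o_s)$ have independent entries, uniform modulo $m$, and let $o+1$ be obtained by adding one to every entry. Let

$$M_o(x)=s^{-1}\sum_bu_b(o_b,x^b),$$

where each $u_b$ is continuous in $x^b$ and $|u_b|\le D$ on $K$. Fix $F$ as in (3), a constant $\lambda$, and a function $c^\circ$ that is continuous or identically $-\infty$. Let $x_o$ be the lexicographically first minimizer of

$$F(x)+\max\{c^\circ(x),\ \lambda-M_o(x)\}.\tag{13}$$

Then, for every $\kappa>0$,

$$P\{M_{o+1}(x_o)-M_o(x_o)\ge\kappa\}\le3\exp\!\big(-\kappa^2s/(8D^2)\big).\tag{14}$$

**Proof.** Put $\pi=\exp(-\kappa^2s/(8D^2))$. Let $\psi(o)$ be the pair consisting of the optimal value of (13) and $x_o$, and order such pairs lexicographically. The function $\psi$ takes finitely many values. Let $v$ be the largest value with $P\{\psi\succeq v\}\ge\pi$. Then $P\{\psi\succ v\}<\pi$.

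Put $A=\{o:\psi(o)\succeq v\}$ and $r=\kappa s/(2D)$. The vector $o+1$ is uniformly distributed. By (A.1) in Appendix A, its Hamming distance from $A$ exceeds $r$ with probability at most $e^{-r^2/s}/\pi=\pi$.

Suppose that the event in (14) occurs, that $\psi(o)\preceq v$, and that some $o'\in A$ lies within distance $r$ of $o+1$. Changing one index changes $M$ by at most $2D/s$, so

$$M_{o'}(x_o)\ge M_{o+1}(x_o)-\kappa\ge M_o(x_o).$$

Using $x_o$ as a candidate in the problem for $o'$ gives $\psi(o')\preceq\psi(o)$. Therefore

$$v\preceq\psi(o')\preceq\psi(o)\preceq v.$$

It follows that $x_o$ equals the nonrandom point $\bar x$ recorded in $v$.

Finally, $M_{o+1}(\bar x)-M_o(\bar x)$ is an average of $s$ independent centered variables in $[-2D,2D]$. By Hoeffding's inequality it reaches $\kappa$ with probability at most $\pi$. The three exceptional probabilities sum to at most $3\pi$. □

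**Proof of Theorem 1(b).** Choose a pump with $\gamma:=\min_tg_t\ge V_T-\varepsilon/2$, and put $\eta=\varepsilon/(6T+10)$.

*Construction.* For $1\le t\le T$, define affine functions of $x\in R^n$ by

$$h_t(I_0,\dots,I_t;x)=E[\langle G(Z),x-Z\rangle\mid I_0,\dots,I_t],$$

$$\bar h_t(I_0,\dots,I_t;x)=\sum_{j\ge0}\delta(1-\delta)^j\,h_t(I_0,\dots,I_{t-1},I_t+j;x).$$

Both are bounded by $D$ in absolute value on $K$. Since $\bar h_t$ is affine, substituting $Z$ for $x$ gives the same expectation as substituting $q_t$. Shifting the uniform index $I_t$ in each term then gives

$$E\,\bar h_t(I_0,\dots,I_t;Z)=g_t.\tag{15}$$

Give each bus an independent copy $I^b$ of the indices and an independent uniform sign $\sigma^b$. Let $H_t(x)$ and $M_t(x)$ be the bus averages of $h_t(I_0^b,\dots,I_t^b;x^b)$ and $\bar h_t(I_0^b,\dots,I_t^b;x^b)$. Let $M_t^+$ be $M_t$ with every $I_t^b$ increased by one. Then

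$$M_t=\delta H_t+(1-\delta)M_t^+.\tag{16}$$

Choose distinct points $a_+,a_-\in K$, and put $e=a_+-a_-$. Define

$$y^b=Z(I^b),\qquad z^b=(1-\xi)y^b+\xi a_{\sigma^b}.$$

By continuity of $G$, we can fix $\xi\in(0,1)$, independently of $s$, so that $\xi D\le\eta$ and

$$\langle G(z),x-z\rangle\ge\langle G(y),x-y\rangle-\eta=H_T(x)-\eta\qquad\forall x\in K^s.\tag{17}$$

Put

$$M_{T+1}(x)=H_T(x)+\frac{2D}{\xi|e|^2}\cdot\frac1s\sum_b\sigma^b\langle e,x^b-y^b\rangle .$$

The random supply function is $c=c_{T+1}$, where

$$c_t=\max_{1\le\tau\le t}\ell_\tau,\qquad\ell_\tau=-3\eta\tau-M_\tau,\qquad c_0=-\infty.\tag{18}$$

Let $\mathcal F_t$ be generated by the indices of levels $0,\dots,t$ at all buses. Suppose that $x\in K^s$ is $\mathcal F_t$-measurable and that $1\le t<\tau\le T+1$. Conditionally on $\mathcal F_t$, the quantity $M_\tau(x)$ is an average of independent bounded variables, with mean $H_t(x)$. Hoeffding's inequality gives

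$$|M_\tau(x)-H_t(x)|\le\eta,\tag{19}$$

except with probability $O(e^{-\beta_0s})$. Here and below, $\beta_0>0$ and the implied constants are independent of $s$ and of the method.

*Each round uncovers at most one affine piece.* Fix the method's internal randomness. Consider an auxiliary run in which the programs of round $t$ are answered using $c_t$. If necessary, extend the method arbitrarily to inconsistent histories. In this run the objectives of round $t$ are $\mathcal F_{t-1}$-measurable, the answers are $\mathcal F_t$-measurable, and $\hat x$ is $\mathcal F_T$-measurable.

Let $x$ be an answer in round $t$. Apply Lemma 2 conditionally on $\mathcal F_{t-1}$, with $o=(I_t^b)_b$, $c^\circ=c_{t-1}$, $\lambda=-3\eta t$ and $\kappa=\delta\eta$. Except with probability $O(e^{-\beta_0s})$, we have $M_t^+(x)-M_t(x)<\delta\eta$. By (16), this implies $H_t(x)\ge M_t(x)-\eta$. Together with (19), it gives

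$$\ell_\tau(x)\le-3\eta\tau-M_t(x)+2\eta\le\ell_t(x)-\eta\qquad\forall\tau>t.\tag{20}$$

When (20) holds, $c=c_t$ near $x$, while $c\ge c_t$ everywhere. So $x$ is also the lexicographically first minimizer for $c$, with the same cost and subdifferential. If (20) holds for every answer, induction on the rounds shows that the true run and the auxiliary run coincide.

*The output has a large gap.* For $t\le T$, (15) gives $E\,M_t(z)\ge g_t-\xi D\ge\gamma-\eta$. Also $E[\sigma^b\langle e,z^b-y^b\rangle]=\xi|e|^2/2$, so

$$E\,M_{T+1}(z)\ge D-\xi D\ge\gamma-\eta.$$

Each $M_t(z)$ is an average of independent bounded variables. Except with probability $O(e^{-\beta_0s})$, all of them are therefore at least $\gamma-2\eta$. In that case $c(z)\le-\gamma$.

By (19) applied to $\hat x$,

$$c(\hat x)\ge\ell_{T+1}(\hat x)\ge-H_T(\hat x)-(3T+4)\eta .$$

Combining these bounds with (17),

$$\Gamma(\hat x)\ge\langle G(z),\hat x-z\rangle+c(\hat x)-c(z)\ge\gamma-(3T+5)\eta\ge V_T-\varepsilon .$$

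The total exceptional probability is $O(e^{(\beta-\beta_0)s})$. Taking $\beta=\beta_0/3$ and $s_0$ sufficiently large completes the proof. □

**Remark 2.** The lower bound uses no convexity of $F$. The optimal algorithm uses neither cost values nor terms that couple buses, and each bus builds its objective from its own past quantities and prices. Monotonicity is needed in neither proof. Its role is to make $\Gamma$ a valid measure of disequilibrium and to make $V_T$ tend to zero.

## 4. Applications

In this section $G$ is monotone. By Theorem 1, each upper bound on $V_T$ is achievable, up to any $\varepsilon>0$, on every network, including a single bus. Each lower bound applies, up to any $\varepsilon>0$, to all the methods of Theorem 1(b) on sufficiently large networks.

### 4.1. Two estimates for the gains

For a pump, let $p_t=E[G(Z)\mid I_0,\dots,I_t]$. Write $\Delta p_t=p_t-p_{t-1}$ and $\Delta q_t=q_t-q_{t-1}$, and let $\|\cdot\|_2$ be the root mean square norm. Define

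$$R_t=E\langle G(Z)-p_{t-1},Z-q_{t-1}\rangle=\tfrac12E\langle G(Z)-G(Z'),Z-Z'\rangle\ge0,\tag{21}$$

where $Z'$ is a conditionally independent copy of $Z$ given $I_0,\dots,I_{t-1}$. Note that $R_{T+1}=0$.

**Lemma 3.** (a) Every pump satisfies

$$g_t=E\langle\Delta p_t,X_t-q_{t-1}\rangle-R_t\le\tfrac12\big(\|\Delta p_t\|_2\|\Delta q_t\|_2-R_t-R_{t+1}\big).\tag{22}$$

(b) Suppose that a one-level pump with constant $I_0$ has gain $g>0$, and put $r=E\langle G(Z),Z-EZ\rangle$. Then

$$V_T\ge\frac{r}{(1+r/g)^T-1},\tag{23}$$

where the right side means $g/T$ if $r=0$.

**Proof.** (a) The equality follows from $E[X_t\mid I_0,\dots,I_{t-1}]=q_{t-1}$.

Write $X_t-q_{t-1}=B\,\Delta q_t$, where $B$ is the averaging operator in (4). If $W$ denotes the isometry that shifts $I_t$ back by one, then

$$B^{-1}=\mathrm{Id}+\frac{1-\delta}{\delta}(\mathrm{Id}-W).$$

Hence $E\langle B^{-1}u,u\rangle\ge\|u\|_2^2$, which implies $\|2B-\mathrm{Id}\|\le1$. Therefore

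$$2E\langle\Delta p_t,B\Delta q_t\rangle\le E\langle\Delta p_t,\Delta q_t\rangle+\|\Delta p_t\|_2\|\Delta q_t\|_2 .$$

Orthogonality of martingale differences gives $E\langle\Delta p_t,\Delta q_t\rangle=R_t-R_{t+1}$, and (22) follows.

(b) Let $I_0$ select a level $\tau$, and place the given cycle at that level only. Conditionally on $\tau$, the gain is $-r$ at earlier levels, $g$ at level $\tau$, and zero at later levels. With $P_t=P\{\tau\ge t\}$, we obtain

$$g_t=g(P_t-P_{t+1})-rP_{t+1}.$$

If $r=0$, choose $\tau$ uniformly. Otherwise choose

$$P_t=\frac{(1+r/g)^{T+1-t}-1}{(1+r/g)^T-1}.$$

All gains then equal the right side of (23). □

### 4.2. The cost of non-integrability

**Theorem 2.** Let $G$ be continuous and monotone on $K\subset R^n$.

(a) If $G$ is integrable, then $V_T=0$ for all $T$. Otherwise $V_T\ge C\rho^T$ for some $C,\rho>0$ and all $T$.

(b) $V_T\le D\sqrt n/T$.

(c) If $G$ is strictly monotone, then $TV_T\to0$.

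**Proof.** (a) If $G(z)\in\partial\varphi(z)$, then $g_t\le E\varphi(X_t)-E\varphi(Z)\le0$ by Jensen's inequality.

Otherwise, Rockafellar's theorem (Appendix A) gives a cycle with

$$a:=m^{-1}\sum_i\langle G(z_i),z_{i-1}-z_i\rangle>0.$$

As $\delta\to1$, the gain of this cycle is $(1-\delta)a+O((1-\delta)^2)$, which is eventually positive. Now apply (23).

(b) By John's theorem, the span of $K-K$ has a Euclidean norm whose unit ball lies in $K-K$ and in which $K$ has diameter at most $\sqrt n$. Only the action of $G$ on this span matters, and there its dual norm is at most $D$.

Put $a_t=\|\Delta p_t\|_2\|\Delta q_t\|_2$ in these norms. Orthogonality and the Cauchy–Schwarz inequality give

$$\sum_{t\ge\tau}a_t\le D\,\|Z-q_{\tau-1}\|_2\le D\sqrt n.\tag{24}$$

Since $g_t\le a_t$ by (22), the bound follows.

(c) It suffices to consider pumps with all gains positive, for which (22) gives $R_t\le a_t$. By (24), some $\tau\le\lceil T/2\rceil$ has $R_\tau\le2D\sqrt n/T$.

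By strict monotonicity and compactness, for each $\eta>0$ there is a constant $C_\eta$ such that

$$|z-z'|^2\le\eta^2+C_\eta\langle G(z)-G(z'),z-z'\rangle\quad\text{on }K.$$

Hence $\|Z-q_{\tau-1}\|_2^2\le\eta^2+C_\eta R_\tau$. At least $T/2$ levels satisfy $t\ge\tau$, so (24) gives

$$T\min_tg_t\le2D\big(\eta^2+2C_\eta D\sqrt n/T\big)^{1/2}.$$

Let $T\to\infty$ and then $\eta\to0$. □

Part (a) is a converse to the surplus principle. For non-integrable monotone demand, no choice of objectives gives finite or superlinear convergence uniformly over networks.

**Theorem 3.** Let $K$ be a Euclidean ball of radius $R$ in dimension $n\ge2$, and let $0\le\mu<L$. Over all $L$-Lipschitz mappings that are strongly monotone with modulus $\mu$ (monotone if $\mu=0$),

$$\max_GV_T(G)=\begin{cases}\dfrac{\mu R^2}{\left(\frac{L+\mu}{L-\mu}\right)^T-1},&\mu>0,\\[3mm]\dfrac{LR^2}{2T},&\mu=0.\end{cases}\tag{25}$$

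The maximum is attained by an affine mapping.

**Proof.** Center the ball at the origin and scale so that $L=R=1$. Put

$$N_t=\tfrac12\big(\|G(Z)-p_{t-1}\|_2^2+\|Z-q_{t-1}\|_2^2\big).$$

Using the independent copy in (21), the Lipschitz condition gives $N_t\le\|Z-q_{t-1}\|_2^2\le1$. Strong monotonicity then gives $R_t\ge\mu N_t$. Also $\|\Delta p_t\|_2\|\Delta q_t\|_2\le N_t-N_{t+1}$ and $N_{T+1}=0$. For $\gamma=\min_tg_t$, (22) yields

$$2\gamma\le(1-\mu)N_t-(1+\mu)N_{t+1}.$$

If $\mu=0$, summing gives $\gamma\le1/(2T)$. If $\mu>0$, the inequality reads

$$N_{t+1}+\gamma/\mu\le\frac{1-\mu}{1+\mu}\,(N_t+\gamma/\mu),$$

and iterating it gives the upper bound in (25).

For equality, identify the first two coordinates with the complex plane. Let $G$ multiply them by $\zeta=\mu+\mathrm i\sqrt{1-\mu^2}$, and let it multiply the other coordinates by $\mu$. Consider the cycle $Z=\exp(\pm2\pi\mathrm i\,I_1/m)$, for which $r=\mu$.

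Fix a real $\kappa\ne0$, orient the cycle by its sign, and take $\delta=2\pi/(m|\kappa|)$. As $m\to\infty$, the ratio $X_1/Z$ tends to $1/(1+\mathrm i\kappa)$. These limits are dense in the circle with center $1/2$ and radius $1/2$. Consequently there are gains approaching

$$\sup_\kappa\operatorname{Re}\frac{\bar\zeta}{1+\mathrm i\kappa}-\mu=\frac{1-\mu}{2}.$$

Substitution in (23) gives the matching lower bound. □

The factor $(L-\mu)/(L+\mu)$ is the known contraction factor for squared distances in optimally tuned Peaceman–Rachford splitting [14,9]. Theorems 1 and 3 show that, for this class and on large networks, no choice of objectives gives a better factor for the gap.

### 4.3. Master problems and the dependence on dimension

Consider a DW master problem with $s$ blocks, each having its own vector of weights on $k$ proposals, as in Section 3.3 of [3]. Suppose that the blocks share the mapping $G$ in these weights. Then $K$ is the unit simplex in $R^k$, and $c$ contains the remaining costs and the penalized complicating constraints. Part (a) below determines the accuracy obtainable from $T$ nonlinear programs. It depends on neither the number of complicating constraints nor any smoothness of demand.

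**Theorem 4.** (a) Let $K$ be the unit simplex in $R^k$, with $k\ge3$. Over all continuous monotone $G$,

$$\frac1{14}\min\Big\{1,\frac{\lfloor\log_3k\rfloor}{T}\Big\}\le\sup_G\frac{V_T(G)}{D}\le\min\Big\{1,\frac{6\ln k}{T}\Big\}.$$

(b) There is a universal constant $C_0>0$ such that, for all $n\ge2$ and $T$, some polytope in $R^n$ and some skew-symmetric linear $G$ satisfy

$$V_T\ge C_0D\min\{1,n^{1/3}/T\}.$$

**Proof.** *Upper bound in (a).* The calculation is a martingale counterpart of Sherman's box–simplex regularizer [26]. Scale so that $D=1$. Subtracting from $G(z)$ a multiple of the all-ones vector changes no gain and preserves monotonicity. We may therefore assume that all coordinates of $G$ lie in $[-1/2,1/2]$.

Let KL denote relative entropy. For $y,q\in K$ and $\|u\|_\infty\le1$, the Fenchel inequality and the bound $e^{u_i}-1-u_i\le u_i^2$ give

$$\langle u,y-q\rangle\le\mathrm{KL}(y\|q)+\sum_iq_iu_i^2.\tag{26}$$

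Define

$$Q_1=\sum_tE\,\mathrm{KL}(q_t\|q_{t-1}),\qquad Q_2=\sum_tE\sum_iq_{t-1,i}(\Delta p_{t,i})^2.$$

Entropies telescope along a martingale, so $Q_1\le\ln k$. Convexity gives $E\,\mathrm{KL}(X_t\|q_{t-1})\le E\,\mathrm{KL}(q_t\|q_{t-1})$. By the equality in (22) and by (26),

$$\sum_tg_t\le Q_1+Q_2.$$

With squares taken coordinatewise, the martingale property also gives

$$Q_2=E\langle q_T,p_T^2\rangle-E\langle q_0,p_0^2\rangle+2\sum_tE\langle u_t,\Delta q_t\rangle,\qquad u_t=\tfrac12(p_{t-1}^2-p_t^2).$$

Since $|u_{t,i}|\le|\Delta p_{t,i}|/2$, (26) implies $Q_2\le\frac14+2Q_1+\frac12Q_2$. Thus $Q_1+Q_2\le\frac12+5\ln k\le6\ln k$.

*Lower bound in (a).* Let $d=\min\{T,\lfloor\log_3k\rfloor\}$, and label $3^d$ vertices by words of $d$ digits modulo 3. For distinct words $i$ and $j$, look at their first differing digit. Put $A_{ji}=1$ if that digit of $j$ is one less than that of $i$, and $A_{ji}=-1$ otherwise. Set all other entries to zero. Then $G(z)=Az$ is skew-symmetric, and $D\le2$.

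Take $m=3$ and $\delta=1/2$. Let $I_0$ choose $d$ of the $T$ levels uniformly, and let $Z$ be the vertex spelled by the indices at those levels.

At an unchosen level, $X_t$ is the conditional mean of $Z$, and the conditional gain is zero by skew-symmetry. At a chosen level, the delay in (4) is congruent to $0,1,2$ with weights $4/7,2/7,1/7$. The corresponding expected payoffs are $0,1,-1$, so the conditional gain is $1/7$. Hence $g_t=d/(7T)$ for every $t$.

*Part (b).* We embed this example in low dimension. Take orthonormal vectors $e_w$ indexed by all nonempty prefixes $w$ of words of length $d$, and define

$$u_i=\sum_{t=1}^de_{(i_1,\dots,i_t)},\qquad v_i=\sum_{t=1}^d\big(e_{(i_1,\dots,i_{t-1},i_t-1)}-e_{(i_1,\dots,i_{t-1},i_t+1)}\big).$$

Then $\langle v_i,u_j\rangle=A_{ji}$, $|u_i|^2=d$ and $|v_i|^2=2d$. There are $2\cdot3^d$ of these vectors. The Johnson–Lindenstrauss lemma therefore gives a linear map $\Pi$ into dimension $O(d^3)$ that preserves their inner products to within $1/14$.

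Let $K$ be the convex hull of the points $z_i=(\Pi u_i,\Pi v_i)$, and let $G(u,v)=(v,-u)/2$. Then $|\langle G(z_i),z_j\rangle-A_{ji}|\le1/14$, so $D\le3$. The previous pump, with $z_i$ in place of vertex $i$, has conditional gain at least $1/14$ at chosen levels and zero at unchosen levels. Thus $V_T/D\ge d/(42T)$ whenever $d\le T$.

Take the largest $d\le T$ for which the construction fits in $R^n$. For the finitely many smaller $n\ge2$, use the example in (a) with $k=3$, written in the plane of the triangle with its center as origin. □

## 5. Conclusions and future research

For networks with many buses sharing a demand mapping, the best worst-case gap of $T$ supply runs is the money pump value $V_T(G)$. This quantity plays for $T$ programs the role that integrability plays for one. It also shows that nonconvex objectives, coupling terms, randomization and large parallel batches give no worst-case advantage in this limit.

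Three questions remain open. First, the lower bound requires $s$ to be large relative to $G$, $T$ and the tolerance. For a fixed small network we prove only the upper bound, and cutting-plane methods may do better. Second, we count supply runs and not the work of building the objectives. These are constructed in the dimension of one bus, but we have not shown that (8) and (10) can be evaluated efficiently. Closed forms for constant-elasticity demand would be useful. Third, over all monotone mappings and convex sets in $R^n$, Theorems 2 and 4 place the supremum of $TV_T/D$ between the orders $n^{1/3}$ and $n^{1/2}$. We do not know the correct exponent.

## Appendix A

This appendix states the standard results used above.

*Concentration [17].* If $\Phi$ is a function of $s$ independent variables, and changing one variable changes $\Phi$ by at most $a$, then

$$P\{\Phi-E\Phi\ge r\}\le\exp\big(-2r^2/(sa^2)\big)\qquad(r\ge0).$$

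For averages this is Hoeffding's inequality. Apply it to both tails of the Hamming distance $d_A$ from a nonempty set $A$, whose mean we denote by $\nu$. Since $\nu^2+(r-\nu)_+^2\ge r^2/2$, we obtain

$$P(A)\,P\{d_A>r\}\le e^{-r^2/s}.\tag{A.1}$$

*Rockafellar's theorem [24].* A mapping is a selection of the subdifferential of a proper convex function if and only if $\sum_i\langle G(z_i),z_{i-1}-z_i\rangle\le0$ for every finite cycle.

*John's theorem [12].* Every origin-symmetric convex body $C\subset R^n$ satisfies $\mathcal E\subset C\subset\sqrt n\,\mathcal E$ for some centered ellipsoid $\mathcal E$.

*Johnson–Lindenstrauss lemma [13].* For $N\ge2$ vectors and $\eta\in(0,1)$, there is a linear map $\Pi$ into dimension $O(\eta^{-2}\ln N)$ such that $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\eta|u||v|$ for all pairs of them.
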